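# Learning Rational Expectations in the Finite State Case: When the Lipschitz Condition Can Be Dropped

Claude

*Autonomous unpublished manuscript*

This paper asks whether traders can learn rational expectations in Jordan's iterative adjustment process, with finitely many exogenous states, when prices are not a Lipschitz function of expectations. The main result is an estimation scheme in which traders attach common weights to their observations. It converges almost surely in every environment covered by Jordan's theorem. With random weights it also converges, in probability and in time average, for all utility functions admitted by the model, every Borel equilibrium selection, and almost every distribution of states. For those distributions convergence is almost sure if the selection is continuous at the rational expectations. With two commodities, a second, nonrandom scheme converges almost surely for every strictly positive distribution, provided that equilibrium is unique near the rational expectations. With three commodities no scheme has this property. *Journal of Economic Literature* Classification Numbers: C62, D51, D83, D84.

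## 1. INTRODUCTION

A trader who wishes to infer the information of others from prices must first discover how prices depend on that information. His evidence consists of past prices, and these were generated by traders who were themselves still learning. A theory of learning must therefore explain how prices formed under incorrect expectations can teach traders what prices would reveal under correct ones.

Bray [5] and Blume and Easley [2] obtained early convergence results, under parametric restrictions in the first case and locally in the second. Later contributions include Marcet and Sargent [15], on least squares learning in linear models with private information, and Norman [16], on approximate equilibrium under hypothesis testing. For general exchange economies with private information, the closest result to ours is that of Jordan [14].

Jordan uses the adjustment process of [13]. Within each period the market clears repeatedly, and at each stage traders condition on their own signals and the prices of earlier stages. He constructs a single estimation scheme which converges almost surely to rational expectations in every finite state environment satisfying *Axiom* L, a Lipschitz condition on the map from expectations to prices [14, Proposition 4.3]. The first question he raises about the scope of this result is whether the axiom can be dropped [14, Sect. 6]. We know of no subsequent answer.

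The difficulty is that a trader must decide whether two states produce exactly the same price under rational expectations, although he observes only approximations to that price. Axiom L tells him how good the approximations are. Without it, a small difference between two prices may be either a real difference or a slowly vanishing error.

We give a three-part answer. Throughout, as in [14], there are finitely many states, all of positive probability, and utilities are continuous, strictly increasing, and strictly concave.

1. Proposition 4.2 gives a scheme, indexed by a sequence of weights shared by the traders, which succeeds wherever Axiom L holds. If the weights are random, then for any utilities and any Borel equilibrium selection it converges in probability and in time average, for almost every distribution of states. For these distributions, continuity of the selection at the rational expectations gives Jordan's full conclusion of almost sure convergence.

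2. With two commodities, neither randomization nor an exceptional set of distributions is needed if equilibrium is unique near the rational expectations (Proposition 5.3).

3. With three commodities, no scheme succeeds in all environments with unique equilibria. Moreover, the randomization in the first result cannot be dispensed with, and its almost sure conclusion does not extend to all Borel selections (Proposition 6.1).

The main result rests on the following reasoning. Traders hold their estimates fixed over long blocks of periods. Because they use common weights, their estimates are conditional distributions of one measure, although no trader observes that measure. Random weights spread this measure smoothly around the truth. By the Lebesgue density theorem, for almost every true distribution, an exact tie between two prices then recurs as an exact tie in most blocks. Traders can thus estimate the smallest distance between *distinct* rational expectations prices, and use half of that distance to sort their observations. No rate of convergence for prices is needed.

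Several ingredients are borrowed. The comparison of current with past prices and the induction on stages come from [14]. Fixing beliefs during sampling phases is a device of Foster and Young [11], and random weighting is the idea of Rubin's Bayesian bootstrap [17]. Lebesgue differentiation replaces smoothness in nonparametric regression in Devroye [9]. Deciding an exact hypothesis with finitely many errors, outside a null set of parameters, goes back to Cover [6]; general criteria are given in [3, 8]. In that literature the hypothesis is a known set of distributions. Here the set depends on an unknown market.

Section 2 defines the model, and Section 3 presents an example. Sections 4, 5, and 6 prove the three results. Section 7 lists some remaining questions.

## 2. THE MODEL

2.1. DEFINITIONS. The model is that of [14], with $N$ traders and $M$ commodities. Trader $i$ receives a signal $s^i$ from a finite set $S^i$. The signal specifies, among other things, his endowment in $R^M_{++}$. Let $S=\prod_iS^i$, let $\Sigma$ be the finite set of future states, and let $\Phi$ be the set of distributions on $\Sigma$. The utility functions $v^i:R^M_+\times\Sigma\to R$ satisfy

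(A.1) each $v^i(\cdot,\sigma)$ is continuous, strictly increasing, and strictly concave.

For $s\in S$ and $\phi=(\phi^i)_i\in\Phi^N$, let $\mathcal E(s,\phi)$ be the exchange economy with the endowments specified by $s$ and the utilities $\sum_\sigma\phi^i(\sigma)v^i(\cdot,\sigma)$. A *selection* assigns to this economy a Walrasian equilibrium price $w_s(\phi)$ in the strictly positive simplex $\Delta$. It depends on $s$ only through the endowments.

A *market* consists of utilities and a selection. It is *Borel* if each $w_s$ is a Borel function. An *environment* is a market together with an element $\pi$ of the set $\Pi$ of strictly positive distributions on $S\times\Sigma$. "Almost every $\pi$" refers to Lebesgue measure on $\Pi$. All norms are maximum norms.

2.2. DEFINITIONS. For nonempty $E\subset S$, let $\pi(\cdot\mid E)\in\Phi$ be the conditional distribution of $\sigma$ given $s\in E$. Starting with $P^i_0(s)=\{s':s'^i=s^i\}$, define for $a\ge0$

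$$\phi^i_a(s)=\pi(\cdot\mid P^i_a(s)),\qquad f_{a+1}(s)=w_s(\phi_a(s)),$$

$$P^i_{a+1}(s)=\{s'\in P^i_a(s):f_{a+1}(s')=f_{a+1}(s)\},$$

where $\phi_a(s)=(\phi^i_a(s))_i$. The $\phi^i_a$ are the *rational expectations* at stage $a$. The partitions $P^i_a$ can be refined only finitely often, so all of these objects are eventually constant in $a$. The terminal price function is the *dynamic equilibrium*.

2.3. *Estimation Schemes*

In periods $t=1,2,\dots$, pairs $(s_t,\sigma_t)$ are drawn independently from $\pi$. An *estimation scheme* specifies, for each $i$, $a\ge0$, and $t\ge2$, an estimate $e^i_{at}\in\Phi$ as a function of

$$(s^i_\tau,p_{1\tau},\dots,p_{a\tau},\sigma_\tau)_{\tau<t}\quad\text{and}\quad(s^i_t,p_{1t},\dots,p_{at}).$$

Prices in period 1 are arbitrary constants. Thereafter $p_{(a+1)t}=w_{s_t}((e^i_{at})_i)$.

A *random scheme* is a family of schemes $e^\theta$, jointly measurable in $\theta$ and the data. The parameter $\theta$ is drawn once, independently of the states, and is known to all traders. Random schemes will be used only in Borel markets.

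Let $d^i_{at}=\|e^i_{at}-\phi^i_a(s_t)\|$. In a given environment, a scheme is

- *successful a.s.* if $d^i_{at}\to0$ almost surely for all $i,a$;
- *successful in probability* if $d^i_{at}\to0$ in probability for all $i,a$;
- *successful on average* if $T^{-1}\sum_{t=2}^Td^i_{at}\to0$ almost surely for all $i,a$.

The first is the criterion of [14]. The third amounts to almost sure convergence outside a set of periods of density zero. A scheme *fails* if, for some $i$ and $a$, $T^{-1}\sum_{t=2}^TE\,d^i_{at}$ does not tend to zero. Since $d^i_{at}\le1$, failure excludes all three kinds of success.

2.4. *Three Axioms*

Fix a nondecreasing function $\rho:[0,1]\to[0,1]$ with $\rho(u)\ge u$ and $\rho(u)\to0$ as $u\to0$. Each of the following conditions on an environment is required for all $s$ and all $a\ge0$.

*Axiom* $\mathrm L_\rho$. For some $\lambda$ and all $\phi$ near $\phi_a(s)$, $\ \|w_s(\phi)-w_s(\phi_a(s))\|\le\lambda\rho(\|\phi-\phi_a(s)\|)$.

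*Axiom* C. The function $w_s$ is continuous at $\phi_a(s)$.

*Axiom* U. For all $\phi$ near $\phi_a(s)$, the economy $\mathcal E(s,\phi)$ has a unique equilibrium price.

2.5. *Remarks.* Jordan's Axiom L is the case $\rho(u)=u$, and it implies Axiom $\mathrm L_\rho$ for every $\rho$. The choice $\rho(u)=1/\log(e/u)$ covers all Hölder conditions at once.

Axiom $\mathrm L_\rho$ implies Axiom C. So does uniqueness of the equilibrium price at the rational expectations alone, by the usual closed graph argument. Indeed, let $\phi_n\to\phi$, and take a subsequence along which the selected prices and their allocations converge. Endowments have positive value at the limit price. An affordable bundle strictly preferred to a trader's limit bundle could therefore be scaled down slightly, and would then be affordable and preferred for large $n$. Hence the limit bundles are optimal. By strict monotonicity the limit price lies in $\Delta$, so it is an equilibrium price of $\mathcal E(s,\phi)$.

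## 3. AN EXAMPLE

This section shows that a price can be an arbitrary continuous function of expectations even when equilibrium is unique. The example motivates the scheme of Section 4 and supplies the counterexamples of Section 6.

There are two traders and three commodities, and $\Sigma=\{0,1\}$. Write bundles as $(m,y,z)$, call the first commodity money, and quote prices as $(1,q_y,q_z)$. Trader 1 has no private information and has the endowment $(100,1,1)$. Trader 2 receives either the signal $\underline s$, with endowment $(100,1,1)$, or the signal $\bar s$, with endowment $(1000,1,1)$. Put

$$A(y)=-2e^{-y},\qquad B(z)=1-e^{2-z},$$

$$v^1(m,y,z;\sigma)=-\exp\bigl(-m-A(y)-\sigma y+\tfrac12e^{-z}\bigr).$$

Note that $-\exp(-bm-V(y,z))$ satisfies (A.1) whenever $b>0$ and $V$ is continuous, strictly increasing, and strictly concave. Let $x$ denote the probability which trader 1 assigns to $\sigma=1$.

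3.1. LEMMA. *There is a continuous function $q$ on $[0,1]$ with the following property. For every Borel $g:[0,1]\to[0,1]$ there is a state-independent $v^2$ satisfying* (A.1) *for which*

$$(1,q(x),1+g(x))\ \text{ at }\underline s,\qquad(1,q(x),1)\ \text{ at }\bar s\tag{1}$$

*are equilibrium prices for all expectations. If $g$ is continuous, $v^2$ can be chosen so that these are the only equilibrium prices.*

*Proof.* Trader 1's expected utility is $-\exp(-m-V_x(y,z))$, where

$$V_x(y,z)=A(y)-\log(1-x+xe^{-y})-\tfrac12e^{-z}.$$

Its derivative in $y$ is $A'(y)+b(x,y)$, with $b(x,y)=xe^{-y}/(1-x+xe^{-y})\in[0,1]$. The function $b$ is strictly increasing in $x$ and nonincreasing in $y$. In particular, $V_x$ is strictly concave. The expression

$$A'(\eta)-A'(2-\eta)-b(x,2-\eta)$$

is strictly decreasing in $\eta$, positive at $0$, and negative at $2$. Its root $\eta(x)\in(0,2)$ is continuous and strictly decreasing in $x$. Put $q(x)=A'(\eta(x))$.

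Let $g$ be continuous, and choose a continuous $h:[0,2]\to[0,1]$ with $h(\eta(x))=g(x)$. As in Afriat [1], we construct utility as a lower envelope:

$$W_h(y,z)=\min_{\eta\in[0,2]}\Bigl\{\tfrac12A(y)+\tfrac12\bigl[A(\eta)+A'(\eta)(y-\eta)\bigr]+(1+h(\eta))B(z)\Bigr\}.$$

This function is continuous. Since the minimum is attained, it inherits strict monotonicity and strict concavity from the functions in braces. Its slopes in $y$ and $z$, like those of $V_x$, are less than 15. On $[0,2]^2$ we have $-15\le W_h\le0$.

At a point $(y,2)$ with $0<y<2$, the term $B(z)$ vanishes and the unique minimizer is $\eta=y$. Danskin's theorem [7] states that a minimum over a compact set, of functions whose values and gradients are jointly continuous, is differentiable wherever the minimizer is unique, with the gradient of the minimizing function. Thus

$$DW_h(y,2)=(A'(y),\,1+h(y)).\tag{2}$$

Let $W_0$ correspond to $h\equiv0$, and define

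$$v^2=-\exp\bigl(-\min\{m+W_h,\ 250+\tfrac12(m+W_0)\}\bigr).$$

This is the minimum of two functions satisfying (A.1), so it satisfies (A.1).

In any equilibrium $q_y,q_z\le15$, since otherwise neither trader would hold the commodity concerned. Net trades in $y$ and $z$ lie in $[-1,1]$, so each trader's money is within 30 of his endowment. By the bounds on $W_h$ and $W_0$, the first term in the minimum is then strictly smaller at $\underline s$, and the second is strictly smaller at $\bar s$. Let $W=W_h$ at $\underline s$ and $W=W_0$ at $\bar s$. Near their bundles, the traders' preferences are represented by $m+V_x$ and $m+W$, and both hold positive money.

Local maxima of concave functions are global. Hence prices $q_y,q_z\in(0,15]$ and a division of the two units of $y$ and of $z$ form an equilibrium if and only if the traders' holdings maximize $V_x-q_yy-q_zz$ and $W-q_yy-q_zz$, respectively, on $R^2_+$.

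Give $(2-\eta(x),0)$ to trader 1 and $(\eta(x),2)$ to trader 2. At the prices (1), the first order conditions hold by the definition of $\eta(x)$, by (2), and by the inequality $\partial V_x/\partial z\le\frac12<q_z$. So this is an equilibrium. Every equilibrium division maximizes the strictly concave sum of $V_x$ and $W$, and so equals this one. Equation (2) then determines the prices.

For a general Borel $g$, take $v^2=-\exp(-m-A(y)-\min\{B(z),2B(z)\})$. The same division satisfies the first order conditions for $q_y=q(x)$ and every $q_z\in[1,2]$. ∎

3.2. *Remarks.* Call the resulting market, with the selection (1), the *market $g$*. Let $x(\pi)$ be the true probability of $\sigma=1$. By (1),

$$\phi^1_1(s)=\begin{cases}\pi(\cdot\mid s)&\text{if }g(x(\pi))>0,\\ \pi(\cdot\mid S)&\text{if }g(x(\pi))=0.\end{cases}\tag{3}$$

Trader 1 must therefore decide whether $g$ vanishes at $x(\pi)$. First stage prices show him $g$ only at his own stage 0 estimates $x_t$. If $g$ is Lipschitz, he can compare $g(x_t)$ with a slowly vanishing threshold, as in [14]. For general $g$ there is no suitable threshold. However, almost every zero of $g$ is a density point of the set of zeros. If $x(\pi)$ is such a point and $x_t$ is spread smoothly around it, then $g(x_t)$ is exactly zero most of the time.

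## 4. THE MAIN RESULT

4.1. *The Estimation Scheme*

Divide time into consecutive blocks $T_1,T_2,\dots$, where $T_k$ has $k$ periods. Put $\varepsilon_k=\rho(k^{-1/3})^{1/2}$. For $a\ge1$, define the *observed gap* and the *radius* by

$$\gamma_{ak}=\min\{\|p_{a\tau}-p_{a\tau'}\|:\ \tau,\tau'\in T_k,\ \|p_{a\tau}-p_{a\tau'}\|>\varepsilon_k\},\qquad r_{ak}=\frac1{2k}\sum_{l=1}^k\gamma_{al}.\tag{4}$$

Here and below, the minimum of an empty set of price distances is 1. For $t\in T_k\cup T_{k+1}$ and $a\ge0$, define the *comparison set*

$$C^i_{ak}(t)=\{\tau\in T_k:\ s^i_\tau=s^i_t,\ \ \|p_{\alpha\tau}-p_{\alpha t}\|<r_{\alpha k}\text{ for }1\le\alpha\le a\}.\tag{5}$$

Given weights $\theta=(\theta_\tau)_{\tau\ge1}\in[1,2]^\infty$, the scheme $e^\theta$ is defined for $t\in T_{k+1}$ by

$$e^i_{at}(\sigma)=\frac{\sum\{\theta_\tau:\tau\in C^i_{ak}(t),\ \sigma_\tau=\sigma\}}{\sum\{\theta_\tau:\tau\in C^i_{ak}(t)\}}.$$

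The estimate is uniform if the comparison set is empty. It uses only the data allowed in Section 2.3.

4.2. PROPOSITION. (a) *For every $\theta$, the scheme $e^\theta$ is successful a.s. in every environment satisfying Axiom* $\mathrm L_\rho$*, and hence in every environment satisfying Axiom* L.

*Now let the $\theta_\tau$ be independent and uniform on $[1,2]$. For every Borel market there is a set $\Pi^*\subset\Pi$ of full measure such that, for every $\pi\in\Pi^*$,*

(b) *the random scheme is successful in probability and on average; and*

(c) *it is successful a.s. if the environment satisfies Axiom* C.

The proof uses some notation and two lemmas.

4.3. DEFINITIONS. Fix an environment. The *true gaps* are

$$\gamma_a=\min\{\|f_a(s)-f_a(s')\|:f_a(s)\ne f_a(s')\},\qquad\gamma=\min_{a\ge1}\gamma_a\in(0,1].$$

Suppose that

$$\|p_{\alpha t}-f_\alpha(s_t)\|<\gamma/5\quad\text{and}\quad|r_{\alpha k}-\gamma_\alpha/2|<\gamma/10\qquad(t\in T_k\cup T_{k+1},\ 1\le\alpha\le a).\tag{6}$$

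Then $\|p_{\alpha\tau}-p_{\alpha t}\|<2\gamma/5<r_{\alpha k}$ if $f_\alpha(s_\tau)=f_\alpha(s_t)$. Otherwise $\|p_{\alpha\tau}-p_{\alpha t}\|>\gamma_\alpha-2\gamma/5>r_{\alpha k}$. Hence (6) implies

$$C^i_{ak}(t)=\{\tau\in T_k:s_\tau\in P^i_a(s_t)\}\qquad(t\in T_k\cup T_{k+1}).\tag{7}$$

Let $n=\#(S\times\Sigma)$, and regard $\mu\in R^n_{++}$ as a measure on $S\times\Sigma$. Keeping the partitions determined by the true distribution $\pi$, put

$$\phi^i_a(s,\mu)=\mu(\cdot\mid P^i_a(s)),\qquad f_{a+1}(s,\mu)=w_s\bigl((\phi^i_a(s,\mu))_i\bigr).$$

These functions are homogeneous of degree zero in $\mu$. The weighted sample of block $k$ is

$$\mu_k(s,\sigma)=\frac2{3k}\sum\{\theta_\tau:\tau\in T_k,\ (s_\tau,\sigma_\tau)=(s,\sigma)\}.$$

Call block $k$ *complete* if every pair $(s,\sigma)$ occurs in it. For a complete block, let

$$D_k=\max_{a\ge1,\ s}\|f_a(s,\mu_k)-f_a(s)\|.$$

Let $H_k=0$ if $\|f_a(s,\mu_k)-f_a(s',\mu_k)\|\le\varepsilon_{k+1}$ for all $a,s,s'$ with $f_a(s)=f_a(s')$, and let $H_k=1$ otherwise. For an incomplete block put $D_k=H_k=1$. Call $k$ *accurate* if $D_k<\gamma/5$.

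4.4. LEMMA. *Consider a sample path on which all sufficiently late blocks are complete and*

$$\frac1k\sum_{l=1}^k(D_l+H_l)\to0.\tag{8}$$

*For each $a\ge0$ and all sufficiently large $k$, if $k-a,\dots,k$ are accurate, then*

$$e^i_{at}=\phi^i_a(s_t,\mu_k)\quad\text{and}\quad p_{(a+1)t}=f_{a+1}(s_t,\mu_k)\qquad\text{for all $i$ and all }t\in T_{k+1}.\tag{9}$$

*Proof.* If block $k$ is complete, (7) implies (9). For $a=0$, (7) always holds. Let $a\ge1$, and assume the assertion for all earlier stages.

Fix $1\le\alpha\le a$. We first show that $r_{\alpha k}\to\gamma_\alpha/2$. By (8), the integers $k$ for which $k-\alpha+1,\dots,k$ are accurate and $H_k=0$ have density one. For large $k$ of this kind, the induction hypothesis and completeness show that the stage $\alpha$ prices observed in $T_{k+1}$ are exactly the $f_\alpha(s,\mu_k)$, $s\in S$.

Consider the prices belonging to $s$ and $s'$. If $f_\alpha(s)=f_\alpha(s')$, their distance is at most $\varepsilon_{k+1}$, so it is discarded in (4). Otherwise it is within $2D_k$ of $\|f_\alpha(s)-f_\alpha(s')\|$. It then exceeds $3\gamma/5>\varepsilon_{k+1}$ and is retained. Consequently

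$$|\gamma_{\alpha(k+1)}-\gamma_\alpha|\le2D_k.$$

This includes the case of constant $f_\alpha$, where both gaps equal 1. The remaining $k$ have density zero, and all gaps lie in $(0,1]$. Averaging and using (8) gives $r_{\alpha k}\to\gamma_\alpha/2$.

Now let $k$ be large and let $k-a,\dots,k$ be accurate. For each $1\le\alpha\le a$, the assertion for stage $\alpha-1$ applies to both $k-1$ and $k$. It gives $\|p_{\alpha t}-f_\alpha(s_t)\|<\gamma/5$ on $T_k\cup T_{k+1}$. Thus (6) holds, and (7) and (9) follow. ∎

Recall that $\pi$ is a *Lebesgue point* of a bounded Borel function $h$ on $R^n$ if

$$u^{-n}\int_{\|\mu-\pi\|\le u}|h(\mu)-h(\pi)|\,d\mu\to0\qquad\text{as }u\to0.$$

By the Lebesgue differentiation theorem, almost every point of $R^n$ is a Lebesgue point.

4.5. LEMMA. *Let the weights be independent and uniform on $[1,2]$, and let $h:R^n\to[0,1]$ be Borel. If the true distribution $\pi$ is a Lebesgue point of $h$, then $E|h(\mu_k)-h(\pi)|\to0$.*

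*Proof.* By Fourier inversion, the density of a sum of $j\ge2$ weights is at most $\int_R|\sin u/u|^j\,du$. We have $|\sin u/u|\le e^{-u^2/6}$ for $|u|\le2$, and $|\sin u/u|\le1/|u|$ elsewhere. So the density is at most $K_0/\sqrt j$ for an absolute constant $K_0$.

Let $G_k$ be the event that each $(s,\sigma)$ occurs at least $k\pi(s,\sigma)/2$ times in $T_k$. Then $\Pr(G_k)\to1$. Given the states, the coordinates of $\mu_k$ are independent, since they involve disjoint sets of weights. On $G_k$, for large $k$, each coordinate has a conditional density of at most $K\sqrt k$, where $K$ depends only on $\pi$.

Also $E\mu_k=\pi$, and the variances of the coordinates sum to at most $\frac4{9k}E\theta_1^2<2/k$. Hence $\Pr(\|\mu_k-\pi\|>R/\sqrt k)\le2/R^2$ for every $R>0$. It follows that

$$E|h(\mu_k)-h(\pi)|\le1-\Pr(G_k)+\frac2{R^2}+K^nk^{n/2}\int_{\|\mu-\pi\|\le R/\sqrt k}|h(\mu)-h(\pi)|\,d\mu .$$

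For fixed $R$ the last term tends to zero. Let $k\to\infty$ and then $R\to\infty$. ∎

4.6. *Proof of Proposition 4.2.* The probability that block $k$ is incomplete decreases geometrically, so almost surely all late blocks are complete. Let $\hat\pi_k$ be $\mu_k$ normalized to have mass one. For fixed $\theta$, $\hat\pi_k(s,\sigma)$ has mean $\pi(s,\sigma)$ and is a sum of $k$ independent terms in $[0,2/k]$. By Hoeffding's inequality [12],

$$\Pr(|\hat\pi_k(s,\sigma)-\pi(s,\sigma)|>u)\le2e^{-ku^2/2}.$$

Take $u=k^{-2/5}$ and apply the Borel–Cantelli lemma. Conditional distributions are smooth functions of the measure near $\pi$, so almost surely

$$\max_{i,a,s}\|\phi^i_a(s,\mu_k)-\phi^i_a(s)\|=O(k^{-2/5}).\tag{10}$$

This holds for every $\theta$, and hence also for random $\theta$.

(a) There are only finitely many points $\phi_a(s)$, so one constant $\lambda$ serves in Axiom $\mathrm L_\rho$. By (10), eventually $D_k\le\lambda\rho((k+1)^{-1/3})=\lambda\varepsilon_{k+1}^2$. Thus $D_k\to0$ and eventually $2D_k\le\varepsilon_{k+1}$, which gives $H_k=0$. So (8) holds and all large $k$ are accurate. Success follows from (9) and (10).

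(b) For each $N$-tuple $P=(P^i)_i$ of partitions of $S$, define

$$F_P(s,\mu)=w_s\bigl((\mu(\cdot\mid P^i(s)))_i\bigr),\qquad\mu\in R^n_{++}.$$

Let $\mathcal H$ consist of the coordinates of all the functions $F_P(s,\cdot)$ and the indicators of all the sets $\{\mu:F_P(s,\mu)=F_P(s',\mu)\}$. Extend these functions by zero outside $R^n_{++}$. Then $\mathcal H$ is a finite family of Borel functions with values in $[0,1]$, and it does not depend on $\pi$.

Let $\Pi^*$ be the set of $\pi\in\Pi$ which are Lebesgue points of every member of $\mathcal H$. The members are homogeneous of degree zero, so the null set on which this property fails is a cone. By Fubini's theorem it meets $\Pi$ in a null subset of $\Pi$. Thus $\Pi^*$ has full measure.

Fix $\pi\in\Pi^*$. Each $f_a(s,\cdot)$ is one of the functions $F_P(s,\cdot)$, with $P$ independent of $s$. On a complete block, both $D_k$ and $H_k$ are therefore at most

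$$\sum_{h\in\mathcal H}|h(\mu_k)-h(\pi)|.$$

For $D_k$ this follows by considering the coordinates. For $H_k$, note that $H_k=1$ requires some equality which holds at $\pi$ to fail at $\mu_k$. Lemma 4.5 now gives $E(D_k+H_k)\to0$. The variables $D_k+H_k$ are bounded and independent, since each depends only on the states and weights of its own block. The strong law of large numbers yields (8) almost surely.

Fix $a$, and call $k$ *exceptional* if one of $k-a,\dots,k$ is not accurate. By (9) and (10), almost surely $\max_{t\in T_{k+1}}d^i_{at}\to0$ along the $k$ which are not exceptional. Since $ED_k\to0$, the probability that $k$ is exceptional tends to zero. This proves success in probability.

By (8), only $o(k)$ of the first $k$ integers are exceptional. The corresponding blocks contain $o(k^2)$ periods, whereas the first $k$ blocks contain $k(k+1)/2$. This proves success on average.

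(c) Axiom C and (10) give $D_k\to0$ almost surely, so only finitely many $k$ are exceptional. ∎

4.7. *Remarks.* Part (a), with any fixed $\theta$, contains [14, Proposition 4.3]. Parts (b) and (c) reach markets to which that result never applies. For example, in Section 3 take a continuous $g$ whose difference quotients are unbounded at every point. Axiom L fails for every $\pi$, yet the random scheme is successful a.s. for almost every $\pi$.

By (9), the price errors $p_{at}-f_a(s_t)$ tend to zero in the same senses as the errors in expectations.

## 5. TWO COMMODITIES

With two commodities, traders can measure the error in prices directly. They tilt their estimates slightly toward one future state after another and observe how far prices move. In this section $M=2$, and a price is identified with its first coordinate $p\in(0,1)$.

5.1. *The Estimation Scheme*

A *plan* is a function $c:\{1,\dots,N\}\times\{1,\dots,\#S\}\to\Sigma$. Block $T_k$ now consists of one *round* of $k$ consecutive periods for each plan, in a fixed order. Let $Q_{ak}(c)$ be the set of stage $a$ prices observed in round $c$ of $T_k$. Let $\kappa_{ak}$ be the largest Hausdorff distance between two of these sets. Define gaps, radii, and comparison sets by (4) and (5), with the threshold $\varepsilon_k$ replaced by $\varepsilon_k+2\kappa_{ak}$.

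For each stage $a$, trader $i$ lists the distinct sets $C^i_{ak}(\tau)$, $\tau\in T_k$, in lexicographic order. These sets are nonempty. Let $t$ belong to round $c$ of $T_{k+1}$. If $C^i_{ak}(t)$ is the $j$th set in the list and $j\le\#S$, put

$$e^i_{at}=(1-\delta_k)\hat\phi+\delta_k\mathbf 1_{c(i,j)},\qquad\delta_k=k^{-3/8}.$$

Here $\hat\phi$ is the frequency distribution of $\sigma_\tau$ over $\tau\in C^i_{ak}(t)$, and $\mathbf 1_\sigma$ is the point mass at $\sigma$. In all other cases, including the first block, the estimate is uniform. This scheme is not random.

5.2. LEMMA. (i) *Fix a trader, his endowment, and a price. If his expectation is a convex combination of finitely many distributions, his demand for commodity 1 lies between the least and the greatest of his demands under those distributions.*

(ii) *If $\mathcal E(s,\phi)$ has a unique equilibrium price, its aggregate excess demand $Z_s(p,\phi)$ for commodity 1 has the sign of $w_s(\phi)-p$.*

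*Proof.* (i) Parametrize the budget line by the quantity of commodity 1. Expected utility under each of the given distributions is strictly concave along this line. All of these functions increase strictly to the left of the least maximizer and decrease strictly to the right of the greatest. The same is true of their convex combinations.

(ii) Under (A.1), demand is continuous in $p$, and the demand for a commodity tends to infinity as its price tends to zero. By Walras' law, $Z_s(\cdot,\phi)$ is positive near $0$ and negative near $1$. Its only zero is $w_s(\phi)$. ∎

5.3. PROPOSITION. *If $M=2$, the scheme of Section 5.1 is successful a.s. in every environment which satisfies either Axiom* $\mathrm L_\rho$ *or Axiom* U.

*Proof.* Let $\hat\pi_k$ be the frequency distribution of $(s,\sigma)$ in $T_k$. As in Section 4.6, almost surely every round of every late block contains all pairs $(s,\sigma)$, and (10) holds with $\hat\pi_k$ in place of $\mu_k$. Fix such a sample path. We prove by induction on $a\ge0$ that

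$$p_{\alpha t}-f_\alpha(s_t)\to0\quad\text{and}\quad r_{\alpha k}\to\gamma_\alpha/2\qquad(1\le\alpha\le a).\tag{11}$$

For $a=0$ there is nothing to prove. Assume (11), and let $k$ be large. Then (6) and (7) hold, so trader $i$'s list has exactly one entry for each cell of $P^i_a$. Let $j^i(s)$ be the position of the cell containing $s$, and put

$$\chi^i(s,\sigma)=(1-\delta_k)\phi^i_a(s,\hat\pi_k)+\delta_k\mathbf 1_\sigma .$$

In round $c$ of $T_{k+1}$, trader $i$'s estimate at $s$ is $\chi^i(s,c(i,j^i(s)))$. Its distance from $\phi^i_a(s)$ is at most

$$\delta_k+O(k^{-2/5})\le(k+1)^{-1/3}.$$

Thus (11) implies $d^i_{at}\to0$, and it remains only to complete the induction.

The stage $a+1$ price in round $c$ is a function $p^c(s)$ of the current signal. Write

$$D=\max_{c,s}|p^c(s)-f_{a+1}(s)|,\qquad\kappa=\kappa_{(a+1)(k+1)},$$

suppressing the dependence on $k$. Either axiom implies Axiom C, so $D\to0$ and $\kappa\le2D\to0$. We claim that, for large $k$,

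$$2D\le\varepsilon_{k+1}+2\kappa.\tag{12}$$

Given (12), the threshold discards all distances between prices of states with the same value of $f_{a+1}$. Since the threshold tends to zero, it eventually retains all other distances. Hence $|\gamma_{(a+1)(k+1)}-\gamma_{a+1}|\le2D$, and (11) follows for $a+1$.

Under Axiom $\mathrm L_\rho$ we have $D\le\lambda\varepsilon_{k+1}^2$, which gives (12). Under Axiom U we show that $D\le\kappa$. Observe that

$$\phi^i_a(s)=\sum_\sigma\xi(\sigma)\chi^i(s,\sigma),\qquad\text{where}\quad\xi=\phi^i_a(s,\hat\pi_k)+\frac{\phi^i_a(s)-\phi^i_a(s,\hat\pi_k)}{\delta_k}.$$

The coordinates of $\xi$ sum to one. Since $k^{-2/5}/\delta_k\to0$, they converge to those of $\phi^i_a(s)$, which are positive. So for large $k$ the rational expectation is a convex combination of the tilted estimates.

Fix a value $p^*$ of $f_{a+1}$. Trader $i$'s endowment and the distributions $\chi^i(s,\sigma)$ depend on $s$ only through its cell. There is therefore a plan $c^+$ which, for every trader and every cell, picks a $\sigma$ maximizing his demand for commodity 1 at $p^*$. Likewise there is a plan $c^-$ which minimizes these demands.

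If $f_{a+1}(s)=p^*$, then $Z_s(p^*,\phi_a(s))=0$. By Lemma 5.2(i), excess demand at $p^*$ is nonnegative under $c^+$ and nonpositive under $c^-$. For large $k$ the tilted estimates lie in the neighborhoods given by Axiom U. Lemma 5.2(ii) yields

$$p^{c^-}(s)\le p^*\le p^{c^+}(s)\qquad\text{for every $s$ with }f_{a+1}(s)=p^*.\tag{13}$$

Choose $c$ and $s$ attaining the maximum $D$, and let $p^*=f_{a+1}(s)$. Suppose that $p^c(s)=p^*+D$, and consider any price $p^{c^-}(s')$. If $f_{a+1}(s')=p^*$, its distance from $p^c(s)$ is at least $D$, by (13). Otherwise its distance is at least $\gamma-2D$, which exceeds $D$ for large $k$. Since $p^c(s)$ is observed in round $c$, we obtain $\kappa\ge D$. If $p^c(s)=p^*-D$, use $c^+$ instead. This proves (12). ∎

5.4. *Remarks.* Even with two commodities, Axiom U does not imply Axiom $\mathrm L_\rho$, whatever the choice of $\rho$. To see this, let $\zeta:(1,\infty)\to(0,1]$ be continuous and eventually equal to 1. Put

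$$\psi(q)=\frac{3q}{1+q}\quad(0\le q\le1),\qquad\psi(q)=\frac32+\int_1^q\frac{\zeta(u)}u\,du\quad(q>1).$$

Then $\psi$ is an increasing bijection of $R_+$, and $\psi(q)/q$ is bounded and strictly decreasing. So there is a strictly increasing, strictly concave $U$ on $R_+$ with $U'(1+q)=\psi(q)/q$.

Let trader 1 be uninformed, with endowment $(1,2)$ and utility $U(m)+2(1+\sigma)\sqrt y$, where $\sigma\in\{0,1\}$. At prices $(1,q)$, he sells more than, exactly, or less than one unit of $y$ according as $\psi(q)$ is above, equal to, or below $1+x$.

Give trader 2 the endowment $(m_0,1)$, with $m_0>\psi^{-1}(2)$, and the utility $-\exp(-m-J(y))$. Here $J$ is continuous, strictly increasing, and strictly concave, with a kink at $y=2$ whose supergradients include $\psi^{-1}([1,2])$. He buys at least one unit when $q\le\psi^{-1}(1+x)$, and at most one unit when $q\ge\psi^{-1}(1+x)$.

The unique equilibrium price is therefore $q=\psi^{-1}(1+x)$. If $\zeta$ vanishes rapidly enough at 1, Axiom $\mathrm L_\rho$ fails when $x(\pi)=\frac12$.

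## 6. THE NECESSITY OF THE RESTRICTIONS

Parts (b) and (c) of Proposition 4.2 exclude a null set of distributions and use randomization, and almost sure convergence is asserted only under Axiom C. None of these three restrictions can simply be removed.

6.1. PROPOSITION. *Consider the two-trader, three-commodity markets of Section 3.*

(a) *For every scheme, random or not, and almost every $\pi$, there is a continuous $g$ such that the scheme fails at $\pi$ in the market $g$.*

(b) *For every nonrandom scheme there is a continuous $g$ such that, in the market $g$, the scheme fails on a set of distributions of positive measure.*

(c) *For every scheme, random or not, there is a Borel $g$ such that, in the market $g$, the distributions at which it is not successful a.s. have positive measure.*

*In* (a) *and* (b)*, the equilibrium price is unique for all expectations.*

*Proof.* Let $\Pi'$ be the set of $\pi$ under which $s$ and $\sigma$ are not independent. It has full measure. Let $x_t$ be trader 1's stage 0 estimate of the probability of $\sigma=1$. It depends only on $\theta$ and $\sigma_1,\dots,\sigma_{t-1}$, and not on $g$. Given a probability measure $\nu$ on $\Pi'$, draw $\pi$ from $\nu$, draw $\theta$ independently, and then draw the states from $\pi$. Probabilities and expectations below refer to this joint law.

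Parts (a) and (b) follow from a diagonal argument of the kind used to establish arbitrarily slow convergence in statistics [10].

*Claim. Let $K\subset[0,1]$ be compact. Suppose that, almost surely, $x(\pi)\in K$ and $x_t\notin K$ for all $t$. Then for some continuous $g$ the scheme fails on a set of positive $\nu$-measure.*

Suppose not. For the market $g$, put

$$R_T(g)=\frac1T\sum_{t=2}^TE\|e^1_{1t}-\pi(\cdot\mid s_t)\|,\qquad\beta=E\|\pi(\cdot\mid s_1)-\pi(\cdot\mid S)\|>0.$$

By (3) and bounded convergence, for continuous $g$,

$$R_T(g)\to0\ \text{ if }g>0\text{ on }K,\qquad R_T(g)\to\beta\ \text{ if }g=0\text{ on }K.\tag{14}$$

If $g$ and $g'$ agree at $x_2,\dots,x_T$, they generate the same first stage prices through period $T$, and hence the same estimates $e^1_{1t}$. So if they agree at all points whose distance from $K$ is at least $u$, then

$$|R_T(g)-R_T(g')|\le\Pr\Bigl(\min_{2\le t\le T}\operatorname{dist}(x_t,K)<u\Bigr).\tag{15}$$

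For fixed $T$, the right side tends to zero with $u$.

We construct continuous functions $G_j:[0,1]\to[2^{-j},1]$ and numbers $u_j>0$ such that $G_j=2^{-j}$ on $[0,u_j]$. Start with $G_0\equiv1$ and $u_0=1$. Given $G_j$, put $g_j(x)=G_j(\operatorname{dist}(x,K))$. By (14), choose $t_j>j+1$ with $R_{t_j}(g_j)<\beta/4$. Then choose $u_{j+1}\in(0,u_j/2)$ so that the right side of (15) is less than $\beta/4$ for $T=t_j$ and $u=2u_{j+1}$. Let $G_{j+1}$ equal $2^{-j-1}$ on $[0,u_{j+1}]$, equal $G_j$ on $[2u_{j+1},1]$, and be affine in between.

Since $|G_{j+1}-G_j|\le2^{-j-1}$, the $g_j$ converge uniformly to a continuous $g$ which vanishes on $K$. This limit agrees with $g_j$ at distances of at least $2u_{j+1}$ from $K$. By (15), $R_{t_j}(g)<\beta/2$ for all $j$. This contradicts (14) and proves the claim.

(a) For each $t$ and each history $(\sigma_1,\dots,\sigma_{t-1})$, the law of $x_t$ induced by $\theta$ has at most countably many atoms. Let $X$ be the countable set of all these atoms. For any $\pi\in\Pi'$ with $x(\pi)\notin X$, apply the claim with $K=\{x(\pi)\}$ and $\nu$ the point mass at $\pi$.

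(b) For a nonrandom scheme, every $x_t$ lies in $X$. Choose a compact set $K\subset(0,1)\setminus X$ of positive length. Apply the claim with $\nu$ the normalized Lebesgue measure on $\{\pi\in\Pi':x(\pi)\in K\}$.

(c) Suppose that in every market $g$ the scheme is successful a.s. for almost every $\pi$. Let $\nu$ be uniform on $\Pi'$. Then $x_t\to x(\pi)$ almost surely. Given $\theta$, each $x_t$ has finitely many possible values, while $x(\pi)$ has no atoms. So almost surely $x_t\ne x(\pi)$ for all $t$, and every tail of the sequence $(x_t)$ takes infinitely many values.

For each $j\ge1$ we can therefore partition $[0,1]$ into finitely many intervals so that, with probability at least $1-2^{-j}$, the points $x_t$, $t>j$, visit at least $4^j$ of them. Form a random set $J_j$ by including each interval with probability $2^{-j-1}$, independently of everything else. Let $J=\bigcup_jJ_j$. Then $\Pr(x(\pi)\in J)\le\frac12$. The probability that no $x_t$ with $t>j$ lies in $J_j$ is at most

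$$2^{-j}+(1-2^{-j-1})^{4^j},$$

which is summable. Hence almost surely $x_t\in J$ infinitely often. By Fubini's theorem we may fix a realization of $J$ for which the event

$$\{x(\pi)\notin J,\ \ x_t\in J\text{ infinitely often}\}$$

has probability at least $\frac12$. Let $g$ be 0 on $J$ and 1 elsewhere.

On this event, $\phi^1_1(s)=\pi(\cdot\mid s)$ by (3). But whenever $x_t\in J$, both signals give the same first stage price, so $e^1_{1t}$ is determined before $s_t$ is drawn. In such a period, with conditional probability at least $\min_s\pi(\{s\}\times\Sigma)$ given $\pi$, $\theta$, and the past,

$$d^1_{1t}\ge\tfrac12\|\pi(\cdot\mid\underline s)-\pi(\cdot\mid\bar s)\|>0.$$

By Lévy's conditional Borel–Cantelli lemma, this inequality holds infinitely often, almost surely on the event in question. This is a contradiction. ∎

6.2. *Remarks.* Part (a) shows that Axiom L cannot be deleted from [14, Proposition 4.3], or replaced by Axiom C or Axiom U. In particular, Proposition 5.3 does not extend to three commodities. Part (b) applies to the scheme of [14] itself. Part (c) is related to the known failure of almost everywhere convergence for small translates of a measurable function; see Bourgain [4].

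In all of these markets trader 1 has the same utility function, and trader 2's expectations have no effect on prices. The proposition therefore remains true if each trader's procedure may depend on his own utility function.

## 7. CONCLUDING REMARKS

The need for a Lipschitz condition depends on what is asked of learning. If traders share a random device and a null set of distributions is ignored, continuity suffices for almost sure convergence, and measurability suffices for convergence in probability and on average. If every distribution must be covered, uniqueness of equilibrium near the rational expectations suffices with two commodities but not with three.

Several questions are not settled here. Our schemes require traders to use the same blocks and, in Section 4, the same weights, so they do not remove the dependence on a common procedure noted in [14]. Parts (b) and (c) of Proposition 4.2 give no guarantee on lower dimensional families of distributions, such as those with conditionally independent signals. The counterexamples use a utility function which is not smooth, and we have not shown that they can be made smooth. Finally, all of the positive results rely on the finiteness of $S$, which makes the gap $\gamma$ positive.
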